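# Low-rank extremizers and the complexity of symplectic pseudospectra and matrix nearness problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pseudospectra and stability distances of a symplectic matrix $A$ under symplectic perturbations, measured in the ambient Frobenius norm. We prove that extremal perturbations of any size $\varepsilon$ have exponentially decaying singular values, at a rate that depends only on $\beta=\max\{2,\|A\|_2+\varepsilon\}$. Up to a relative error $\delta$, they can be replaced by perturbations of rank $O(\log\beta\,\log(\beta/\delta))$ that preserve the structure and the critical eigenpair exactly. This gives a globally correct algorithm that compares the distances with $\varepsilon$, up to relative tolerance $\delta$, in time quasi-polynomial in the input length, $\beta$ and $1/\delta$. These results hold for other classical groups as well.

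For the symplectic group we also prove lower bounds. The distance to having an eigenvalue on the unit circle and the distance to instability are NP-hard to compute even if $\|A\|_2\le2$. Under the exponential time hypothesis, their approximation to relative accuracy $\delta$ requires quasi-polynomial time. If $\|A\|_2$ is unrestricted, they are at least as hard to approximate as the $2\to4$ norm, and membership in the complex symplectic pseudospectrum is NP-hard even with an exponentially large tolerance in $\varepsilon$.

**Key words.** Symplectic pseudospectrum, distance to instability, low-rank property, Sylvester equation, computational complexity.

**AMS subject classifications.** 15A18, 65F15, 68Q17, 68W25, 93B40

## 1. Introduction

Let $\mathcal G$ be a group of $n\times n$ matrices. The structured $\varepsilon$-pseudospectrum of $A\in\mathcal G$ is

$$\Lambda_\varepsilon(A)=\bigcup\,\{\operatorname{spec}(B):B\in\mathcal G,\ \|B-A\|_F\le\varepsilon\}.\tag{1.1}$$

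Our main example is the complex symplectic group, given for $n=2d$ by

$$B^*JB=J,\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.$$

Guglielmi, Kressner and Lubich [GKL13] studied extremal points of (1.1) in order to solve two nearness problems in this group:

(A) *If the spectrum of $A$ avoids the unit circle, how far is $A$ from the symplectic matrices whose spectrum meets it?*

(B) *If the spectrum of $A$ lies on the unit circle, how far is $A$ from the symplectic matrices with an eigenvalue off the circle?*

Their differential equations search for local extremizers. They obtained a rank-4 property for small perturbations measured in the Lie algebra, but no low-rank property for the ambient distance in (1.1). They also pointed out that tractable descriptions of pseudospectra, which exist for several linear structures [KKK10], are largely missing for nonlinear ones.

First-order perturbation theory on such groups is developed in [KKT06]. Explicit symplectic eigenvalue modifications, which give upper bounds on distances, are studied in [Sa23]. NP-hardness is known for nearness problems in which a linear pattern of uncertain entries is prescribed [PR93, Fu97, ZXZ23]; see [NP26] for a recent survey. In (1.1) every entry may be perturbed, and we know of no earlier result on its complexity for the symplectic group.

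We address both the low-rank question and the question of tractability.

- Extremizers are numerically of low rank for every $\varepsilon$, with a bound that depends only on $\|A\|_2+\varepsilon$ and the accuracy. No simplicity of eigenvalues is needed (Theorems 2.2 and 2.3). No absolute bound on the rank is possible (Proposition 4.6).
- Pseudospectral membership, the pseudospectral radius, and Problems (A) and (B) can be decided globally, up to a factor $1+\delta$ in $\varepsilon$. The time is polynomial for fixed $\delta$ and bounded $\|A\|_2+\varepsilon$, and quasi-polynomial in these parameters in general (Theorem 3.1).
- Under the exponential time hypothesis, the dependence on $1/\delta$ for (A) and (B) cannot be made polynomial, even if $\|A\|_2\le2$ (Theorem 4.4). Without a bound on $\|A\|_2$, even coarse approximation is hard (Theorems 4.5 and 5.1).

In particular, unless P = NP, symplectic pseudospectra have no characterization that can be evaluated in polynomial time. Our algorithm establishes a complexity bound and is not proposed as a practical method. We do not treat the Lie algebra distance of [GKL13, Section 3].

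Section 2 proves the low-rank property, and Section 3 derives the algorithm. Sections 4 and 5 contain the lower bounds. Section 6 relates them to Riccati equations and symplectic integrators.

We write $X_{\rm herm}=\frac12(X+X^*)$, and $|x|$ for the Euclidean norm. A vector $y$ is *neutral* if $y^*Jy=0$. The following standard fact will be used repeatedly.

**Lemma 1.1.** *Let $B$ be symplectic and $By=\lambda y$ with $|y|=1$. If $|\lambda|\ne1$, then $y$ is neutral. If $y$ is neutral and $\zeta\in\mathbb C$, then $\Omega=\zeta yy^*-\bar\zeta Jy(Jy)^*$ is Hamiltonian, and $e^\Omega B$ has the eigenvalue $e^\zeta\lambda$.*

*Proof.* We have $y^*Jy=|\lambda|^2y^*Jy$. The matrix $J\Omega$ is Hermitian, and $\Omega y=\zeta y$ if $y$ is neutral. ∎

Hence the closure of the set in (B) consists of the symplectic matrices with a neutral eigenvector. For real symplectic matrices, the same description is the Krein–Gelfand–Lidskii theorem [YS75].

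A *target set* $\mathcal T$ is the set of all $B\in\mathcal G$ having an eigenpair $(\lambda,y)$ that satisfies a chosen one of the conditions

$$\lambda=\lambda_0,\qquad|\lambda|\ge\rho_0,\qquad|\lambda|=1,\qquad y^*Jy=0.\tag{1.2}$$

These sets are closed. The first two describe the pseudospectrum and its radius. The last two, denoted by $\mathcal T_a$ and $\mathcal T_b$, describe (A) and (B). All distances $\operatorname{dist}(A,\mathcal T)$ refer to the Frobenius norm.

## 2. Extremizers in the ambient space

### 2.1. Optimality conditions

In Sections 2 and 3 we allow more general groups. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $\star$ be the transpose or the conjugate transpose. Let $J$ be any real orthogonal matrix with $J^T=\pm J$, and put

$$X^\#=J^{-1}X^\star J,\qquad\mathcal G=\{B\in\mathbb K^{n\times n}:B^\#B=I\}.$$

This includes the real and complex symplectic, pseudo-orthogonal, pseudo-unitary and complex orthogonal groups.

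The map $\#$ is a real-linear involution that reverses products and commutes with $*$. It preserves singular values and the real part of the trace. In particular, $B\in\mathcal G$ implies $B^*\in\mathcal G$ and $\|B^{-1}\|_2=\|B\|_2$.

Call an orthogonal projector $\Pi\in\mathbb K^{n\times n}$ *admissible* if $\Pi^\#=\Pi$. If $H=H^*=H^\#$, then its spectral projectors are real polynomials in $H$, so they are admissible. Apply this to $\Pi_0+\Pi_0^\#$ for an arbitrary orthogonal projector $\Pi_0$. It follows that every $m$-dimensional subspace lies in the range of an admissible projector of rank at most $2m$.

Fix $A\in\mathcal G$, and let $\mathcal Y\subset\mathbb K^n$ have dimension at most $2$. We call $B\in\mathcal G$ an *extremizer* for $\mathcal Y$ if it locally minimizes $\|B'-A\|_F$ among the $B'\in\mathcal G$ that agree with $B$ on $\mathcal Y$.

Every nearest matrix in a target set is an extremizer. Indeed, take $\mathcal Y=\operatorname{span}\{y\}$ over $\mathbb C$, and $\mathcal Y=\operatorname{span}\{\operatorname{Re}y,\operatorname{Im}y\}$ over $\mathbb R$. The definition also covers every matrix in (1.1) that realizes a boundary point $\lambda$, $|\lambda|\neq1$, of a complex symplectic pseudospectrum. By Lemma 1.1, a closer symplectic matrix with eigenvalue $\lambda$ would make $\lambda$ an interior point.

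**Lemma 2.1.** *Let $B$ be an extremizer, and put $Q=BB^*$, $C=BA^*$ and $Z=Q-C$. Then*

1. *$E=Z-Z^\#$ has rank at most $8$;*
2. *$H=\frac12(C+C^{-1})_{\rm herm}$ has at most $6$ negative eigenvalues.*

*Proof.* Choose an admissible $\Pi$ with $\Pi B\mathcal Y=0$ and $\operatorname{rank}(I-\Pi)\le4$. If $\Omega=\Pi\Omega\Pi=-\Omega^\#$, then $e^{t\Omega}B$ belongs to $\mathcal G$ and agrees with $B$ on $\mathcal Y$. Thus

$$f(t)=\tfrac12\|e^{t\Omega}B-A\|_F^2$$

has a local minimum at zero, and

$$0=f'(0)=\operatorname{Re}\operatorname{tr}(\Omega Z)=\tfrac12\operatorname{Re}\operatorname{tr}(\Omega E).$$

The choice $\Omega=\Pi E^*\Pi$ gives $\Pi E\Pi=0$. This proves the first assertion.

Suppose in addition that $\Omega^*=-\Omega$. Then $e^{t\Omega}$ is unitary, so $f(t)=\text{const}-\operatorname{Re}\operatorname{tr}(e^{t\Omega}C)$. The matrix $\Omega^*\Omega=-\Omega^2$ is fixed by both $*$ and $\#$, and $C^\#=C^{-1}$. Therefore

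$$0\le f''(0)=\operatorname{Re}\operatorname{tr}(\Omega^*\Omega C)=\operatorname{tr}(\Omega H\Omega^*).\tag{2.1}$$

Let $\Pi'$ be the spectral projector of $\Pi H\Pi$ for its negative eigenvalues. It is admissible. By (2.1), there is no nonzero $\Omega=\Pi'\Omega\Pi'$ with $\Omega^*=\Omega^\#=-\Omega$.

Taking $\Omega=X-X^\#$, we see that every skew-Hermitian $X=\Pi'X\Pi'$ satisfies $X^\#=X$. The commutator of two such matrices changes sign under both $*$ and $\#$, so it vanishes. Skew-Hermitian matrices of order at least $3$ do not all commute, even over $\mathbb R$. Hence $\operatorname{rank}\Pi'\le2$, and $H$ is positive semidefinite on a subspace of codimension at most $6$. ∎

### 2.2. Low-rank property

The first assertion of Lemma 2.1 leads to a Sylvester equation for the perturbation. The second makes this equation well behaved after a correction of bounded rank, however large the perturbation is. We can then use the ADI argument for singular value decay from [Pe00, BT17].

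**Theorem 2.2.** *Let $B$ be an extremizer, $\Delta=B-A$, $\beta\ge\max\{2,\|B\|_2\}$ and $\ell=\lceil\log_2\beta\rceil$. For every $k\ge1$ there is a matrix $\Delta_k\in\mathbb K^{n\times n}$ with*

$$\operatorname{rank}\Delta_k\le22\,\ell k,\qquad\|\Delta-\Delta_k\|_F\le3^{-k}\|\Delta\|_F.$$

*Proof.* Since $Q,C\in\mathcal G$, we have

$$E=Z+C^{-1}-Q^{-1}=Z+Q^{-1}ZC^{-1}.$$

Consequently,

$$(Q+Q^{-1})Z+Z(C+C^{-1})=QE+EC.\tag{2.2}$$

By Lemma 2.1, there is a Hermitian $H_-$ of rank at most $6$ with $H+H_-\succeq0$. Set

$$R=\tfrac12\big(B^*B+(B^*B)^{-1}\big),\qquad W=\tfrac12(C+C^{-1})+H_-.$$

Multiplying (2.2) from the left by $\frac12B^{-1}$ and using $Z=B\Delta^*$ gives

$$\operatorname{rank}(R\Delta^*+\Delta^*W)\le16+6=22.\tag{2.3}$$

Here $R$ is Hermitian with spectrum in $[1,4^\ell]$, and $W_{\rm herm}\succeq0$.

For $a>0$, let $\varphi_a(z)=(z-a)/(z+a)$. We have $\|\varphi_a(W)\|_2\le1$, because

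$$|(W+a)x|^2-|(W-a)x|^2=4a\operatorname{Re}x^*Wx\ge0.$$

For any $X$, the matrix $X'=\varphi_a(R)X\varphi_a(W)$ satisfies

$$\begin{aligned}X-X'&=2a(R+a)^{-1}(RX+XW)(W+a)^{-1},\\RX'+X'W&=\varphi_a(R)(RX+XW)\varphi_a(W).\end{aligned}$$

Starting from $X=\Delta^*$, each step $X\mapsto X'$ thus changes $X$ by rank at most $22$ and preserves the bound (2.3).

Use each of the shifts $a_j=2\cdot4^j$, $0\le j<\ell$, exactly $k$ times. On $[4^j,4^{j+1}]$ we have $|\varphi_{a_j}|\le1/3$, and all other factors have modulus at most $1$. The final $X$ therefore satisfies $\|X\|_F\le3^{-k}\|\Delta\|_F$. Take $\Delta_k=\Delta-X^*$. ∎

The matrix $A+\Delta_k$ need not belong to $\mathcal G$ or retain the eigenpair. We restore both properties by a compression followed by a generalized polar decomposition; for the latter, see [HMMT05].

**Theorem 2.3.** *Let $B$ be an extremizer for $\mathcal Y$ with $\|B-A\|_F\le\varepsilon$. Let $\beta\ge\max\{2,\|A\|_2+\varepsilon\}$ and $0<\delta\le1$. Then there is a $B'\in\mathcal G$ that agrees with $B$ on $\mathcal Y$ and satisfies $\|B'-B\|_F\le\delta\|B-A\|_F$ and*

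$$\operatorname{rank}(B'-A)\le r(\beta,\delta):=88\,\lceil\log_2\beta\rceil\,\lceil\log_3(3\beta^6/\delta)\rceil+8.$$

*Proof.* Apply Theorem 2.2 with $k=\lceil\log_3(3\beta^6/\delta)\rceil$, and write

$$S=A^{-1}B=I+Y_0+Y_1,\qquad Y_0=A^{-1}\Delta_k,\qquad\|Y_1\|_F\le t:=\beta3^{-k}\|\Delta\|_F.$$

Choose an admissible projector $\Pi$ of rank at most $2(44\ell k+4)=r(\beta,\delta)$ whose range contains $\mathcal Y$, $S\mathcal Y$, and the ranges of $Y_0$ and $Y_0^*$. Put

$$S_1=\Pi S\Pi+(I-\Pi),\qquad N=S_1^\#S_1-I.$$

Then $\|S-S_1\|_F=\|Y_1-\Pi Y_1\Pi\|_F\le t$. Both $S$ and $S_1$ have spectral norm at most $\beta^2$. Since $\|\Delta\|_F\le\beta$, we obtain

$$\|N\|_F\le2\beta^2t\le2\beta^43^{-k}\le\tfrac12.$$

Moreover, $N=N^\#=\Pi N\Pi$. For $y\in\mathcal Y$ we have $S_1y=Sy$ and $S_1^\#Sy=\Pi S^\#Sy=y$, so $Ny=0$.

Define $S'=S_1(I+N)^{-1/2}$ by the binomial series. Then $S'\in\mathcal G$, it agrees with $S$ on $\mathcal Y$, and $S'-I=\Pi(S'-I)\Pi$. The series also gives $\|(I+N)^{-1/2}-I\|_F\le\|N\|_F$. Hence $B'=AS'$ has the required rank, and

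$$\|B'-B\|_F\le\beta(t+2\beta^4t)\le3\beta^63^{-k}\|\Delta\|_F\le\delta\|\Delta\|_F.\qquad∎$$

## 3. A global algorithm

A low-rank perturbation has many entries, but the conditions on it involve only a few quadratic forms in its factors. We use the following theorem of Grigoriev and Pasechnik [GP05, Theorem 1.2], which extends work of Barvinok [Ba93].

*Let $q_1,\dots,q_m$ be integer polynomials of degree at most $2$ in $N$ real variables. Let $p$ be an integer polynomial of degree at most $e$ in $m$ variables. One can decide whether $p(q_1,\dots,q_m)$ has a real zero, and compute one as a vector of algebraic numbers if it does, in time $(eN)^{O(m)}$ times a polynomial in the input length.*

From now on, input matrices have rational real and imaginary parts. Input parameters are rational, and $L$ denotes the total binary input length.

**Theorem 3.1.** *Let $\mathcal G$ be as in Section 2, let $\mathcal T$ be a target set, and let $A\in\mathcal G$, $\varepsilon>0$ and $0<\delta\le1$. Let $\beta\ge\max\{2,\|A\|_2+\varepsilon\}$ be an integer. A deterministic algorithm with running time*

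$$L^{O(1)}\,n^{O(\log^2\beta\,\log^2(\beta/\delta))}$$

*either returns $B\in\mathcal T$ with $\|B-A\|_F\le(1+\delta)\varepsilon$, or correctly reports that $\operatorname{dist}(A,\mathcal T)>\varepsilon$.*

*Proof.* Put $r=\min\{n,r(\beta,\delta)\}$. We look for $X,Y\in\mathbb K^{n\times r}$, $y\in\mathbb C^n$ and $\lambda\in\mathbb C$ such that $B=A+XY^*$ satisfies

$$B^\star JB=J,\qquad By=\lambda y,\qquad|y|^2=1,\qquad\|XY^*\|_F^2\le(1+\delta)^2\varepsilon^2,\tag{3.1}$$

together with the chosen condition in (1.2). Every solution gives a valid output. If $\operatorname{dist}(A,\mathcal T)\le\varepsilon$, then Theorem 2.3, applied to a nearest matrix, shows that a solution exists.

Write $B^\star JB-J=U_1\Phi U_2$, where

$$U_1=\big(A^\star JX,\ (Y^*)^\star\big),\qquad\Phi=\begin{pmatrix}I&0\\X^\star JX&I\end{pmatrix},\qquad U_2=\begin{pmatrix}Y^*\\X^\star JA\end{pmatrix}.$$

The first equation in (3.1) is equivalent to

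$$\operatorname{tr}\big(\Phi^*(U_1^*U_1)\Phi(U_2U_2^*)\big)=0.$$

The matrices $\Phi$, $U_1^*U_1$ and $U_2U_2^*$ have order $2r$, and their entries have degree at most $2$ in the real unknowns. The left-hand side is thus a polynomial of bounded degree in $O(r^2)$ real quadratic polynomials.

The same is true of $|Ay+X(Y^*y)-\lambda y|^2$, of $\|XY^*\|_F^2=\operatorname{tr}(X^*X\,Y^*Y)$, and of the remaining conditions. Replace the inequalities by equations with squared slack variables, sum the squares of all the real equations, and clear denominators. The quoted theorem applies with $m=O(r^2)$, $N=O(n^2)$ and $e=O(1)$. ∎

Given positive lower and upper bounds for the distance, bisection on $\varepsilon$ now encloses it to any prescribed relative accuracy.

## 4. Stability distances

We return to the complex symplectic group. The lower bounds come from perturbations of a shear. Near a shear, the symplectic constraint turns the Frobenius norm into a weighted norm whose weights we can choose.

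### 4.1. Perturbations of a shear

For a positive diagonal matrix $D=\operatorname{diag}(s_1,\dots,s_d)$ and a Hermitian $\Gamma$, define the symplectic matrices

$$A_0=\begin{pmatrix}I&D\\0&I\end{pmatrix},\qquad T(\Gamma)=\begin{pmatrix}I&0\\\Gamma&I\end{pmatrix}.$$

With $p_i=1+s_i^2/2$, put

$$\|\Gamma\|_D^2=\|\Gamma\|_F^2+\tfrac12\|D\Gamma\|_F^2=\sum_{i,j}\frac{p_i+p_j}{2}|\Gamma_{ij}|^2,\qquad\nu(x)=\max_{\|\Gamma\|_D\le1}x^*\Gamma x.$$

By the Cauchy–Schwarz inequality,

$$\nu(x)^2=\sum_{i,j}\frac{2|x_i|^2|x_j|^2}{p_i+p_j}=2\int_0^\infty\Big(\sum_ie^{-tp_i}|x_i|^2\Big)^2dt.\tag{4.1}$$

The maximizing $\Gamma$ is real if $x$ is real. The integral shows that $\sqrt\nu$ is a norm on $\mathbb C^d$, and that $\nu(x)$ is a seminorm of the vector $(|x_i|^2)_i$.

We need errors with polynomial control. Let $\omega\ge2$ bound $d$, $\|D\|_2$, $\|D^{-1}\|_2$, and the norms of the data $K$, $K^{-1}$, $M$ and $\rho$ whenever they occur below. The notation $O(\sigma^j)$ means a quantity bounded by $\omega^c\sigma^j$ for $0<\sigma\le\omega^{-c}$, with an absolute constant $c$. Note that $|x|^2/\omega\le\nu(x)\le|x|^2$.

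For a block matrix $B$ with $B_{12}$ invertible, let

$$F_B(\lambda)=B_{21}-(\lambda I-B_{22})B_{12}^{-1}(\lambda I-B_{11}).$$

The eigenvectors of $B$ for $\lambda$ are the vectors $(x,w)$ with

$$x\ne0,\qquad F_B(\lambda)x=0,\qquad w=B_{12}^{-1}(\lambda I-B_{11})x.\tag{4.2}$$

Direct multiplication gives

$$F_{T(\Gamma)B}(\lambda)=F_{BT(\Gamma)}(\lambda)=F_B(\lambda)+\lambda\Gamma.\tag{4.3}$$

**Lemma 4.1.** *Let $A=A_0+O(\sigma)$ be symplectic.*

1. *If $B=A+O(\sigma^2)$ is symplectic and $\Gamma=(B_{21}-A_{21})_{\rm herm}$, then $B_{21}-A_{21}=\Gamma+O(\sigma^3)$ and $\|\Gamma\|_D\le\|B-A\|_F+O(\sigma^3)$. For $\lambda=1+O(\sigma)$, we have $F_B(\lambda)=F_A(\lambda)+\Gamma+O(\sigma^3)$.*
2. *If $\Gamma=O(\sigma^2)$ is Hermitian, then $B=T(\Gamma/2)\,A\,T(\Gamma/2)$ satisfies $\|B-A\|_F=\|\Gamma\|_D+O(\sigma^3)$ and $F_B(\lambda)=F_A(\lambda)+\lambda\Gamma$.*

*Proof.* For the first part, put $\Delta=B-A$. Symplecticity gives $A_0^*J\Delta+\Delta^*JA_0=O(\sigma^3)$. The first block row yields

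$$\Delta_{21}=\Gamma+O(\sigma^3),\qquad\Delta_{11}^*+\Delta_{22}=\Gamma D+O(\sigma^3).$$

The norm estimate follows from $\|\Delta\|_F^2\ge\|\Delta_{21}\|_F^2+\frac12\|\Delta_{11}^*+\Delta_{22}\|_F^2$. In the product occurring in $F_A(\lambda)$, the outer factors are $O(\sigma)$. Each of the three factors changes by $O(\sigma^2)$ when $A$ is replaced by $B$, so the product changes by $O(\sigma^3)$.

The second part follows from (4.3) and

$$B-A=\begin{pmatrix}D\Gamma/2&0\\\Gamma&\Gamma D/2\end{pmatrix}+O(\sigma^3).\qquad∎$$

### 4.2. A formula for both distances

For a real symmetric positive definite $K$, set

$$A_\pm=A_0T(\pm\sigma^2K)=\begin{pmatrix}I\pm\sigma^2DK&D\\\pm\sigma^2K&I\end{pmatrix}.\tag{4.4}$$

By (4.3), $F_{A_\pm}(\lambda)=\pm\lambda\sigma^2K-(\lambda-1)^2D^{-1}$. The eigenvalues therefore satisfy $\lambda+\lambda^{-1}=2\pm\sigma^2\kappa$, where $\kappa>0$ is an eigenvalue of $DK$. For small $\sigma$, the matrix $A_+$ is an instance of (A), and $A_-$ is an instance of (B).

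**Lemma 4.2.** *Let $\mu=\min_{x\ne0}x^*Kx/\nu(x)$. Both $\operatorname{dist}(A_+,\mathcal T_a)$ and $\operatorname{dist}(A_-,\mathcal T_b)$ equal $\sigma^2\mu+O(\sigma^3)$. This remains true if only real perturbations are allowed.*

*Proof.* We first show that $\mu$ is attained at a real vector. By the seminorm property, there is a real diagonal $\Xi$ with $z^*\Xi z\le\nu(z)$ for all $z$, and with equality at a given minimizer. Thus $K-\mu\Xi$ is real, positive semidefinite and singular. A real null vector $x$ of this matrix is again a minimizer.

Choose a real symmetric $\Gamma_0$ with $\|\Gamma_0\|_D=\mu$ and $x^T\Gamma_0x=\mu\nu(x)=x^TKx$. Since $z^*\Gamma_0z\le\mu\nu(z)\le z^*Kz$ for all $z$, we have $(K-\Gamma_0)x=0$.

Apply Lemma 4.1(2) to $A_\pm$ with $\Gamma=\mp\sigma^2\Gamma_0$. The resulting $B$ is real and has the eigenvalue $1$ with a real, hence neutral, eigenvector. It belongs to both target sets, which proves the upper bounds.

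Conversely, let $B$ be a matrix in the relevant target set with $B-A_\pm=O(\sigma^2)$. Since $(A_0-I)^2=0$, we have $(B-I)^2=O(\sigma^2)$. Its critical eigenvalue is therefore $\lambda=1+\theta$ with $\theta=O(\sigma)$. Normalize the critical eigenvector by $|x|=1$. Then (4.2) and Lemma 4.1(1) give

$$(\pm\sigma^2K+\Gamma)x=\theta^2D^{-1}x+O(\sigma^3),\qquad w=\theta D^{-1}x+O(\sigma^2).$$

In case (A), $|\lambda|=1$ implies $\operatorname{Re}\theta=-|\theta|^2/2$, so $\operatorname{Re}(\theta^2)\le O(\sigma^4)$. In case (B), neutrality means $\operatorname{Im}x^*w=0$. Hence $\operatorname{Im}\theta=O(\sigma^2)$ and $\operatorname{Re}(\theta^2)\ge-O(\sigma^4)$.

Multiply the first equation by $x^*$ and take real parts. In both cases,

$$|x^*\Gamma x|\ge\sigma^2x^*Kx-O(\sigma^3).\tag{4.5}$$

Dividing by $\nu(x)$ gives $\|\Gamma\|_D\ge\sigma^2\mu-O(\sigma^3)$. Lemma 4.1(1) now proves the lower bounds. ∎

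**Corollary 4.3.** *Let $V$ be a real matrix with $d$ rows, let $\vartheta>0$, and take $K=(VV^T+\vartheta I)^{-1}$. Put*

$$h(D,V)=\max_{|u|=1}\nu(Vu),$$

*where $u$ is complex. Each distance $\varepsilon^\star$ in Lemma 4.2 satisfies*

$$|\sigma^2/\varepsilon^\star-h(D,V)|\le\vartheta+O(\sigma).$$

*Proof.* The number $1/\mu$ is the maximum of $\nu$ on the ellipsoid

$$\{x:x^*Kx\le1\}=\{Vu+\sqrt\vartheta\,u':|u|^2+|u'|^2\le1\}.$$

On this set, $\sqrt{\nu(x)}\le\sqrt h\,|u|+\sqrt\vartheta\,|u'|\le\sqrt{h+\vartheta}$. Thus $h\le1/\mu\le h+\vartheta$. Since $1/\mu\le\omega$, Lemma 4.2 gives the assertion. ∎

### 4.3. Matrices of bounded norm

In 1-in-3-SAT, one is given clauses of three literals in $v$ Boolean variables. The question is whether some assignment makes exactly one literal in each clause true. This problem is NP-complete [Sc78].

The exponential time hypothesis (ETH) excludes algorithms for 3-SAT whose running time is subexponential in the number of variables. It also excludes time $2^{o(v)}$ for 1-in-3-SAT. This follows from the sparsification lemma [IPZ01], since the reduction from 3-SAT adds a bounded number of variables per clause.

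**Theorem 4.4.** *Consider either (A) or (B), with its target set $\mathcal T$. Restrict the input to real symplectic matrices with $\|A\|_2\le2$, and to $0<\varepsilon,\delta\le1$.*

1. *Deciding whether $\operatorname{dist}(A,\mathcal T)\le\varepsilon$ is NP-hard.*
2. *Under ETH, no algorithm distinguishes $\operatorname{dist}(A,\mathcal T)\le\varepsilon$ from $\operatorname{dist}(A,\mathcal T)>(1+\delta)\varepsilon$ in time $\exp\big(o(\log^2(L/\delta))\big)$.*

*Both statements hold for complex and for real perturbations.*

The proof passes through the maximization of a sum of squares of quadratic forms, which is known to be NP-hard [BN98]. We need a version with few forms. We obtain it by the standard device of grouping Boolean variables, as in [PW10].

*Proof.* *Step 1: a biquadratic form.* Take an instance of 1-in-3-SAT and an integer $1\le k\le v$. After adding unused variables, split the variables into $k$ groups of size $\lceil v/k\rceil$. Number the assignments of each group by $a=0,\dots,N-1$, where $N=2^{\lceil v/k\rceil}$. Let $m_{cia}\in\{0,1,2,3\}$ count the literals of clause $c$ made true by assignment $a$ of group $i$.

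For real vectors $t=(t_0,\dots,t_k)$ and $z=(z_0,(z_{ia}))$, put $\eta=1/(13kN)$ and

$$\begin{aligned}f(t,z)={}&\sum_{i,a}(t_i-at_0)^2z_{ia}^2+t_0^2\sum_i\Big(\sum_az_{ia}-z_0\Big)^2\\&+t_0^2\sum_c\Big(\sum_{i,a}m_{cia}z_{ia}-z_0\Big)^2-\eta^2t_0^2z_0^2.\end{aligned}$$

Given a satisfying assignment $(a_i)$, take $t_0=z_0=1$ and $t_i=a_i$, and let $z_{ia}$ be the indicator of $a=a_i$. Then $f=-\eta^2$ and $|t|^2|z|^2\le(k+1)^2N^2$.

Conversely, suppose that $f(t,z)<0$. Then $t_0z_0\neq0$, and we may scale to $t_0=z_0=1$. Each square in the three sums is less than $\eta^2$. Let $a_i\in\{0,\dots,N-1\}$ be nearest to $t_i$. The first two sums give

$$|z_{ia}|<2\eta\quad(a\ne a_i),\qquad|z_{ia_i}-1|<2N\eta.$$

The third gives $|\sum_im_{cia_i}-1|<\eta+12kN\eta\le1$ for every clause. The left-hand side is an integer, so the assignment is satisfying.

*Step 2: few quadratic forms.* Write $f(t,z)=(t\otimes z)^T\Phi(t\otimes z)$ with $\Phi$ real symmetric. Choose an integer $\phi\ge2\|\Phi\|_2$ of size $(vN)^{O(1)}$. Partition

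$$(I-\Phi/\phi)^{1/2}=(P_0,\dots,P_k)$$

into block columns according to the components of $t$, and put $Q_j=\begin{pmatrix}0&P_j\\P_j^T&0\end{pmatrix}$. Then $\|Q_j\|_2\le2$, and

$$q:=\max_{|u|=1}\sum_j(u^*Q_ju)^2=\max_{|t|=1}\Big\|\sum_jt_jP_j\Big\|_2^2=1-\frac1\phi\min_{|t|=|z|=1}f(t,z).$$

By Step 1, $q\ge1+(vN)^{-O(1)}$ for a satisfiable instance, and $q\le1$ otherwise.

*Step 3: realization by a shear.* Let $m=k+2$ and $s_i=(m+i)/(4m)$ for $1\le i\le m$. Take $D=\operatorname{diag}(s_1I,\dots,s_mI)$, with blocks of the same order as the $Q_j$. With $p_i=1+s_i^2/2$, the $m\times m$ Cauchy matrix $g=\big(2/(p_i+p_j)\big)$ is positive definite. Cauchy's determinant formula gives

$$(g^{-1})_{ii}=p_i\prod_{j\ne i}\Big(\frac{p_i+p_j}{p_i-p_j}\Big)^2.$$

We have $|p_i-p_j|\ge|i-j|/(16m)$ and $(i-1)!\,(m-i)!\ge(m-1)!/2^{m-1}$. Hence $\|g^{-1}\|_2\le\operatorname{tr}g^{-1}\le2^{O(m)}$.

Choose $b_0,\dots,b_k\in\mathbb R^m$ that are orthonormal, and orthogonal to the all-ones vector $\mathbf1$, in the inner product given by $g$. Their Euclidean norms are at most $2^{O(m)}$. For a suitable rational $\gamma=2^{-O(m)}$, the matrices

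$$R_i=I+\gamma\sum_{j=0}^k(b_j)_iQ_j$$

thus lie between $I/2$ and $3I/2$. Let $V$ have the block rows $R_i^{1/2}$. For $|u|=1$, the squared norms of the blocks of $Vu$ form the vector $\mathbf1+\gamma\sum_j(u^*Q_ju)b_j$. By (4.1),

$$h(D,V)^2=\mathbf1^Tg\mathbf1+\gamma^2q.\tag{4.6}$$

*Step 4: sizes.* Put $\Theta=2^kvN$. By (4.6), we have $1\le h\le O(m)$, and the values of $h$ in the two cases are separated by a known gap of length $\Theta^{-O(1)}$.

The function $\sqrt{h(D,V)}$ is $1$-Lipschitz in $V$ for the spectral norm. We may therefore round $V$ to a rational matrix with accuracy $\Theta^{-O(1)}$. Corollary 4.3 then retains half the gap for suitable rational $\vartheta,\sigma=\Theta^{-O(1)}$.

In time $(vN)^{O(1)}$ we obtain rational matrices $A_\pm$ with $\|A_\pm\|_2\le2$, a threshold $\varepsilon\le1$, and $\delta=\Theta^{-O(1)}$. The distance is at most $\varepsilon$ for a satisfiable instance, and exceeds $(1+\delta)\varepsilon$ otherwise.

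For $k=v$ we have $N=2$, so the reduction is polynomial. This proves the first assertion. For $k=\lceil\sqrt v\,\rceil$, both the construction time and $L/\delta$ are $2^{O(\sqrt v)}$. An algorithm as in the second assertion would then solve 1-in-3-SAT in time $2^{o(v)}$. ∎

**Remark 4.1.** On these inputs, Theorem 3.1 takes time $\exp(O(\log^3(L/\delta)))$. Under ETH the complexity is therefore quasi-polynomial and not polynomial. We do not close the gap between the exponents $2$ and $3$.

**Remark 4.2.** In the reduction, $\Lambda_{(1+\delta)\varepsilon}(A_-)$ leaves the unit circle exactly when the instance is satisfiable. Since symplectic spectra are symmetric about the circle, it is NP-hard to decide whether the symplectic pseudospectral radius exceeds $1$, even for $\|A\|_2\le2$.

### 4.4. Matrices of large norm

For an integer $b\ge2$, take

$$S=\operatorname{diag}(b,b^2,\dots,b^d),\qquad D=S^2,\qquad G_{ij}=\frac{4b^{2i+2j}}{4+b^{4i}+b^{4j}}.\tag{4.7}$$

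The definitions give

$$\nu(Sx)^2=\sum_{i,j}G_{ij}|x_i|^2|x_j|^2,\qquad\|\Gamma\|_D^2=\sum_{i,j}\frac{|(S\Gamma S)_{ij}|^2}{G_{ij}}.\tag{4.8}$$

Moreover,

$$2-4b^{-4}\le G_{ii}\le2,\qquad G_{ij}\le4b^{-2|i-j|},\qquad\|G-2I\|_2\le12b^{-2}.\tag{4.9}$$

The last estimate follows from the first two by summing over a row.

Recall that $\|C\|_{2\to4}=\max_{|u|=1}\|Cu\|_4$. For real $C$, real and complex $u$ give the same value, because $\|Cu\|_4^2$ is the maximum of $u^*C^T\operatorname{diag}(t)Cu$ over real unit vectors $t$.

**Theorem 4.5.** *Given a nonzero real rational matrix $C$ with $d$ rows and a rational $0<\delta<1$, one can construct in polynomial time real instances of (A) and (B) of order $2d$, and a rational $\sigma>0$, such that both distances lie within a factor $1+\delta$ of*

$$\frac{\sigma^2}{\sqrt2\,\|C\|_{2\to4}^2}.$$

*Consequently, under ETH and with no bound on $\|A\|_2$, neither distance can be approximated within any constant factor in polynomial time. This holds for complex and for real perturbations.*

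*Proof.* Use (4.7) and $V=SC$. By (4.8) and (4.9),

$$\big|h(D,V)^2-2\|C\|_{2\to4}^4\big|\le12b^{-2}\|C\|_{2\to4}^4.$$

Choose $b$ large, and then $\vartheta$ and $\sigma$ small, and apply Corollary 4.3. The numbers $\log b$, $\log(1/\vartheta)$, $\log\omega$ and $\log(1/\sigma)$ can all be taken polynomial in the input length.

The last assertion follows from [BBHKSZ12, Theorems 2.5 and 9.4]: under ETH, no polynomial-time algorithm approximates the $2\to4$ norm within a constant factor. ∎

The same family shows that the rank in Theorem 2.3 must grow at least logarithmically with $\beta$, already for $\delta=1$.

**Proposition 4.6.** *For each of (A) and (B) and every $d$, there is an instance of order $2d$ with $\|A\|_2\le2^{8d+1}$ and $0<\operatorname{dist}(A,\mathcal T)\le1$ for which*

$$B\in\mathcal T,\quad\|B-A\|_F\le2\operatorname{dist}(A,\mathcal T)\quad\Longrightarrow\quad\operatorname{rank}(B-A)\ge d/32.$$

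*Proof.* Take $b=16$ and $V=S\mathbf1$ in Corollary 4.3. Then $1/\mu\ge h\ge\sqrt d$. Suppose that, for every $\vartheta$ and all sufficiently small $\sigma$, the implication fails for some $B$. Let $r$ be the largest integer less than $d/32$.

Let $\sigma\to0$, and take a limit point $\Gamma$ of $\sigma^{-2}(B_{21}-A_{21})$. By Lemmas 4.1 and 4.2, it is Hermitian, has rank at most $r$, and satisfies $\|\Gamma\|_D\le2\mu\le2/\sqrt d$. By (4.5), $|x^*\Gamma x|\ge1$ for some $x$ with $x^*Kx=1$.

Now let $\vartheta\to0$ and use the description of the ellipsoid in Corollary 4.3. We obtain a $\Gamma$ with the same rank and norm bounds and $|V^T\Gamma V|\ge1$. Splitting the sum of the entries of $S\Gamma S$ into its diagonal and off-diagonal parts gives

$$1\le\sqrt r\,\|S\Gamma S\|_F+\Big(\sum_{i\ne j}G_{ij}\Big)^{1/2}\|\Gamma\|_D\le\Big(\sqrt{2r}+\frac{\sqrt d}4\Big)\frac2{\sqrt d}.$$

Thus $r\ge d/32$, a contradiction. ∎

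## 5. Membership in the symplectic pseudospectrum

Off the unit circle, a much stronger lower bound holds. By (4.8) and (4.9), for large $b$ the matrix $S\Gamma S$ is almost real diagonal whenever $\|\Gamma\|_D$ is bounded. The symplectic constraint can thus simulate independent real parameters. These are the source of inapproximability for the real structured singular value [Fu97]. We give a direct reduction, since we need an explicit error margin.

**Theorem 5.1.** *For every fixed positive integer $c$, it is NP-hard to distinguish between*

$$\lambda\in\Lambda_\varepsilon(A)\qquad\text{and}\qquad\lambda\notin\Lambda_{\rho\varepsilon}(A),\quad\rho=2^{n^c}.$$

*Here the input consists of a complex symplectic matrix $A$ of order $n$ and unrestricted norm, and rational numbers $\lambda>1$ and $\varepsilon>0$.*

*Proof.* *Step 1: real diagonal perturbations.* Take an instance of 1-in-3-SAT with $v$ variables, and encode truth values by $z_l=\pm1$. With $z_0=1$, each clause becomes an equation

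$$\pm z_{l_1}\pm z_{l_2}\pm z_{l_3}+z_0=0.$$

Let $\mathcal Z\subset\mathbb C^{v+1}$ be the solution space of these homogeneous equations. Put $d=4v$. Define $U,P\in\mathbb C^{d\times(v+1)}$ by letting the pairs $((Uz)_j,(Pz)_j)$ run through

$$(z_0,\ \pm z_l),\qquad\big(z_l+\mathrm iz_0,\ \pm(\mathrm iz_l+z_0)\big),\qquad l=1,\dots,v.$$

The paired signs give $P^*U=0$. Also $|z|^2\le2|Uz|^2$, so the pseudoinverse $U^+$ is a left inverse of norm at most $\sqrt2$. Let $\Pi$ be the orthogonal projector onto $U\mathcal Z$, and set

$$\widehat M=PU^++(PU^+)^*+\mathrm i(I-\Pi).$$

This matrix has rational real and imaginary parts, and it can be computed in polynomial time. Its norm is $O(\sqrt v)$, and $\widehat MUz=Pz$ for $z\in\mathcal Z$.

For a satisfying assignment, $(Pz)_j=\pm(Uz)_j$ for all $j$. Hence $\widehat M+\Xi$ is singular for some diagonal $\Xi$ with entries $\pm1$.

For an unsatisfiable instance, we claim that

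$$\sigma_{\min}(\widehat M+\Xi)>\eta\quad\text{for all real diagonal }\Xi\text{ with }\|\Xi\|_2\le3\rho d.\tag{5.1}$$

Here $\eta=(\rho d)^{-O(1)}$ is chosen so that

$$\eta':=\eta+(\|\widehat M\|_2+3\rho d)\sqrt\eta<\frac1{128d}.$$

Suppose that $|(\widehat M+\Xi)x|\le\eta$ for a unit vector $x$. The imaginary part of $x^*(\widehat M+\Xi)x$ gives $|(I-\Pi)x|^2\le\eta$. Write $\Pi x=Uz$ with $z\in\mathcal Z$. Then

$$\tfrac12\le|Uz|^2\le1,\qquad|Pz+\Xi Uz|\le\eta'.$$

Multiply the $j$th component of $Pz+\Xi Uz$ by $\overline{(Uz)_j}$ and take imaginary parts. This gives

$$|\operatorname{Im}(\bar z_0z_l)|\le\eta',\qquad\big||z_l|^2-|z_0|^2\big|\le\eta'.$$

Consequently,

$$|z_l^2-z_0^2|^2=(|z_l|^2-|z_0|^2)^2+4\big(\operatorname{Im}(\bar z_0z_l)\big)^2\le5\eta'^2.$$

There are therefore signs $\xi_l$ with $|z_l-\xi_lz_0|\le2\sqrt{\eta'}$. These signs violate some clause, whose equation has a nonzero even integer residual at $(1,\xi)$. Since $z$ satisfies that equation, $|z_0|\le3\sqrt{\eta'}$.

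Every component of $Uz$ now has modulus at most $8\sqrt{\eta'}$. Thus $|Uz|^2\le64d\eta'<1/2$. This contradiction proves (5.1).

*Step 2: the symplectic matrix.* Use (4.7) with $b=\lceil8\rho d/\eta\rceil$, and write

$$M=S^{-1}\widehat MS^{-1}=M_1+\mathrm iM_2$$

with $M_1,M_2$ Hermitian. For $\lambda=1+\sigma$, define

$$Y=D^{-1}-\frac{\mathrm i\sigma^2}{\lambda-\lambda^{-1}}M_2,\qquad H=(\lambda+\lambda^{-1})D^{-1}+\sigma^2M_1,$$

$$A=T(H/2)\begin{pmatrix}0&Y^{-1}\\-Y^*&0\end{pmatrix}T(H/2).$$

All three factors are symplectic. For $Y=D^{-1}$ and $H=2D^{-1}$ their product is $A_0$, so $A=A_0+O(\sigma)$. By (4.3),

$$F_A(\lambda)=\lambda H-Y^*-\lambda^2Y=\lambda\sigma^2M.$$

Put $\varepsilon=d\sigma^2$.

*Step 3: the two cases.* If the instance is satisfiable, take the matrix $\Xi$ from Step 1 and put $\Gamma=\sigma^2S^{-1}\Xi S^{-1}$. By (4.8), $\|\Gamma\|_D\le\sigma^2\sqrt d$. Lemma 4.1(2) gives a symplectic $B$ with $F_B(\lambda)$ singular and

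$$\|B-A\|_F\le\sigma^2\sqrt d+O(\sigma^3)\le\varepsilon.$$

Hence $\lambda\in\Lambda_\varepsilon(A)$.

Conversely, suppose that $\lambda\in\Lambda_{\rho\varepsilon}(A)$. Lemma 4.1(1) gives a Hermitian $\Gamma$ such that, with $\widehat\Gamma=\sigma^{-2}S\Gamma S$,

$$\|\Gamma\|_D\le2\rho d\sigma^2,\qquad\sigma_{\min}(\widehat M+\widehat\Gamma)=O(\sigma)\le\eta/2.$$

By (4.8) and (4.9), the diagonal part $\Xi$ of $\widehat\Gamma$ has norm at most $3\rho d$. The off-diagonal part has norm at most $4\rho d/b\le\eta/2$. Thus (5.1) fails, and the instance is satisfiable.

All the estimates hold for a rational $\sigma=\omega^{-O(1)}$, where $\omega=b^{O(d)}$. The construction is therefore polynomial in $v$ and $\log\rho$. Since $n=8v$, this proves the theorem. ∎

The spectral and Frobenius norms differ by a factor of at most $\sqrt n$. Theorem 5.1 therefore also holds for pseudospectra in the spectral norm.

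## 6. Some applications

The hard instances (4.4) arise in both applications considered in [GKL13].

### 6.1. Discrete algebraic Riccati equations

Consider the Riccati equation with state matrix $I$, input matrix $D^{1/2}$, input weight $I$ and state weight $\sigma^2K$. Its symplectic matrix is

$$\begin{pmatrix}I+\sigma^2DK&-D\\-\sigma^2K&I\end{pmatrix}.$$

Conjugation by $\operatorname{diag}(I,-I)$ maps this matrix to $A_+$, and it preserves the symplectic group, spectra and distances. In [GKL13, Section 6.1], the distance of the symplectic matrix from $\mathcal T_a$ serves as a measure of the distance to unsolvability. By Theorem 4.4, its ambient Frobenius version is NP-hard to compute already for this family of equations.

### 6.2. Symplectic integrators

The matrix $A_-$ is one unit step of the symplectic Euler method for the Hamiltonian $\frac12p^TDp+\frac12\sigma^2q^TKq$. The exact Frobenius stability margin of this step under real symplectic perturbations is thus NP-hard to compute. By the proof of Theorem 4.4, this holds even when the masses $1/s_i$ all lie between $2$ and $4$.

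On the other hand, Theorem 3.1 applies to the real symplectic group. For propagation matrices and perturbations of bounded norm, the margin can be tested globally in polynomial time, with any fixed relative tolerance.
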